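\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\sB}{\mathcal B}
\newcommand{\AU}{\mathcal A_U}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Inversion of Partial Gaussian Contamination in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Banach-valued predictor whose measurement error is zero with probability $p_0$ and Gaussian otherwise. The measurement-error operator is invertible for every $p_0>0$ in finite dimensions, and for $p_0>1/2$ in general. We ask whether a clean majority is really needed. In a Hilbert space with noise eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, we prove that the operator annihilates a nonzero bounded Lipschitz function if and only if
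\[
0<p_0<1/2\qquad\text{and}\qquad \liminf_{d\to\infty}\,d\sum_{j>d}\sigma_j^2>0 .
\]
In all other cases it is injective on bounded continuous functions and can be approximately inverted by deconvolution kernels. For fractional Brownian noise in $C[0,1]$, the failure occurs exactly when $0<p_0<1/2$ and the Hurst index is at most $1/2$. Thus Wiener's Tauberian theorem fails for Brownian contamination, although the characteristic functional is bounded away from zero. We deduce a sharp identifiability criterion for Berkson regression and a sharp criterion for the infinite-dimensional Laplacian to have non-real eigenvalues. For classical errors, we obtain inverse kernel weights that do not depend on the latent distribution, for every $p_0>0$.
\end{abstract}

\noindent\textbf{Keywords:} partial contamination; inverse weighting; Berkson error; Tauberian theorem; heat semigroup

\section{Introduction}

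Errors-in-variables regression concerns the function $m(x)=\E\{Y\mid X=x\}$ when the predictor $X$ differs from its recorded value $W$ by an error $U$ with known law. In the classical model $W=X+U$, and in the Berkson model $X=W+U$. Both models lead to the operator $(\AU f)(x)=\E f(x+U)$. In the first, a kernel weight $K$ is replaced by a solution of $\AU L=K$ \citep{FT}. In the second, the data determine $\AU m$ \citep{DHQ}. In $\R^d$ these problems are governed by the characteristic function of $U$. In particular, the Tauberian theorem of \citet{Wiener} says that $\AU$ is injective on bounded continuous functions exactly when this function has no zeros. See \citet{Mattner} for the connection with bounded completeness.

\citet{GD} recently developed inverse weighting for predictors in a separable Banach space. Their general weights depend on the unknown law of $X$. The one case in which they obtain computable weights is the partial contamination model
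\begin{equation}\label{eq:model}
P_U=p_0\delta_0+(1-p_0)\nu ,
\end{equation}
studied on the line by \citet{Hesse}. There they invert $\AU$ by a Neumann series, which requires $p_0>1/2$. For centered Gaussian $\nu$ this requirement looks like an artifact of the method. The characteristic functional of $U$ is at least $p_0$, and in $\R^d$ Wiener's lemma gives a bounded inverse for every $p_0>0$. Can anything be lost when the clean observations are a minority?

We show that it can, and that the boundary is Brownian motion. If the noise is smoother than Brownian motion, $\AU$ can be approximately inverted for every $p_0$. If the noise is at least as rough as Brownian motion, then for every $0<p_0<1/2$ the operator annihilates a nonzero bounded Lipschitz function. Injectivity returns at both ends of this interval, including the fully contaminated case $p_0=0$.

The closest earlier results concern the heat semigroup of an infinite-dimensional Gaussian measure, acting on bounded uniformly continuous functions. \citet{MRS} proved in Hilbert space that the spectrum of its generator is the closed left half-plane. \citet[Proposition~2.13]{NP} extended this to Banach spaces, where each point of the half-plane is again an approximate eigenvalue. It follows that $\AU$ has no bounded inverse when $p_0\le1/2$. This is an instance of the phenomenon of \citet{WP}, in which the spectrum of a measure is larger than its Fourier transform suggests. These results establish ill-posedness but do not decide injectivity, and they are the same for smooth and rough noise. We construct exact Lipschitz eigenfunctions and determine when they exist.

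Section~\ref{sec:method} formulates the problem. Section~\ref{sec:results} states and discusses the assumptions and gives the main theorems. Section~\ref{sec:stat} applies them to Berkson regression, to the construction of inverse weights, and to the heat semigroup. Section~\ref{sec:disc} describes what remains open. The longer proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Let $(\sB,\|\cdot\|)$ be a real separable Banach space, and let $G$ be a centered Gaussian random element of $\sB$ with law $\nu$. We assume \eqref{eq:model} with $0\le p_0\le1$, and write $q=(1-p_0)/p_0$ when $p_0>0$. In terms of the heat semigroup $(\sQ_sf)(x)=\E f(x+\sqrt s\,G)$,
\[
\AU=p_0I+(1-p_0)\sQ_1 .
\]
The standard facts about Gaussian measures used below can be found in \citet{Bogachev}.

A Euclidean deconvolution kernel depends only on $P_U$ and acts on the target by convolution. Its analogue here is a sequence of finite signed Borel measures $\rho_k$ on $\sB$. We call $(\rho_k)$ a \emph{deconvolving sequence} if, for every bounded uniformly continuous $f$,
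\begin{equation}\label{eq:deconv}
L_k=\int f(\cdot+u)\,\rho_k(du)\qquad\text{satisfies}\qquad\|\AU L_k-f\|_\infty\longrightarrow0 .
\end{equation}
No bound on the total variation of $\rho_k$ is required, so any degree of ill-posedness is allowed. Since convolutions commute, $\AU f=0$ forces $\AU L_k=0$. Hence a nonzero bounded Lipschitz solution of $\AU f=0$ rules out every deconvolving sequence.

\begin{notation}
For $d\ge1$, let $e_d^2$ be the infimum of $\E\|G''\|^2$ over all decompositions $G\overset{\rm law}{=}G'+G''$ into independent centered Gaussian elements, with $G'$ taking values in a subspace of dimension at most $d$. The series expansion of $G$ shows that $e_d\to0$.
\end{notation}

\section{Results}\label{sec:results}

We consider the following two conditions on the noise.

\begin{enumerate}[leftmargin=2.6em]
\item[(S)] $\displaystyle\liminf_{d\to\infty}d\,e_d^2=0$.
\item[(R)] There are $\ell_1,\ell_2,\ldots\in\sB^*$, numbers $\sigma_1\ge\sigma_2\ge\cdots>0$ and $c_0>0$ such that the $\ell_j(G)$ are independent standard normal variables and
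\[
\sum_j\sigma_j^2\ell_j(x)^2\le\|x\|^2\quad(x\in\sB),\qquad
\sum_{j\ge d}\sigma_j^2\ge\frac{c_0}{d}\quad(d\ge1).
\]
\end{enumerate}

Condition (S) says that, along a subsequence, $G$ can be approximated faster than the rate $d^{-1/2}$ of Brownian motion in $L^2[0,1]$. Condition (R) says that $G$ is at least that hard to approximate in some continuous Hilbert seminorm. In the following settings one of the two conditions always holds.

\begin{example}[Hilbert spaces]\label{ex:H}
Let $\sB$ be a Hilbert space, and let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the covariance eigenvalues of $G$. Call the noise \emph{rough} if $\liminf_d d\sum_{j>d}\sigma_j^2>0$. Rough noise satisfies (R), with $\ell_j$ the standardized principal components. Any other noise satisfies (S).
\end{example}

\begin{example}[Fractional Brownian noise]\label{ex:fbm}
Let $\sB$ be $C[0,1]$ or $L^p[0,1]$ with $2\le p<\infty$, and let $G$ be fractional Brownian motion with Hurst index $H$. Call the noise \emph{rough} if $H\le1/2$. The covariance eigenvalues in $L^2[0,1]$ are of exact order $j^{-2H-1}$ \citep{Bronski}, so rough noise satisfies (R). In the supremum norm, $e_d=O(d^{-H}\sqrt{\log d})$ \citep{KL}, so (S) holds for $H>1/2$.
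\end{example}

The main result produces exact eigenfunctions under (R).

\begin{theorem}\label{thm:rough}
Assume (R). For every $\lambda\in\C$ with $\Re\lambda>0$ there is a bounded Lipschitz function $f:\sB\to\C$ such that $f(0)=1$ and
\[
\sQ_sf=e^{-\lambda s}f\qquad\text{for all }s\ge0 .
\]
If $0<p_0<1/2$, the choice $\lambda=\log q+\ii\pi$ gives $\AU(\Re f)=0$ everywhere on $\sB$.
\end{theorem}

\begin{remark}[The role of continuity]
Bounded Borel eigenfunctions are easy to find. The quadratic variation $\tau(x)=\limsup_d d^{-1}\sum_{j\le d}\ell_j(x)^2$ satisfies $\tau(x+\sqrt sG)=\tau(x)+s$ almost surely, so $e^{-\lambda\tau}$ is one. It is discontinuous, and its finite-dimensional versions are the approximate eigenfunctions used by \citet{NP}.

Our construction uses averages $\tau_k$ of $\ell_j(x)^2$ over blocks of geometrically growing sizes $d_k$. If the heat flow advanced every $\tau_k$ exactly by $s$, then
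\[
e^{-\lambda\tau_1}\Big(\beta-\sum_k|\tau_k-\tau_{k+1}|/d_k\Big)_+
\]
would be an eigenfunction. For Brownian noise this function is Lipschitz. The proof smooths it and then corrects the error one block at a time, keeping the Lipschitz constant bounded.
\end{remark}

The next theorem shows that the restrictions on $p_0$ and on the noise are both needed.

\begin{theorem}\label{thm:smooth}
Suppose that $p_0\notin(0,1/2)$, or that (S) holds. Then a deconvolving sequence exists, and $\AU$ is injective on the bounded continuous functions.
\end{theorem}

The two theorems give a complete answer in both examples.

\begin{corollary}\label{cor:main}
In the setting of Example~\ref{ex:H} or Example~\ref{ex:fbm}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\AU$ annihilates a nonzero bounded Lipschitz function.
\item $\AU$ annihilates a nonzero bounded continuous function.
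\item There is no deconvolving sequence.
\item $0<p_0<1/2$ and the noise is rough.
\end{enumerate}
\end{corollary}

\section{Statistical consequences and further developments}\label{sec:stat}

\subsection{Identification with Berkson error}

Suppose that $X=W+U$, where $U$ is independent of $W$, and that $\E\{Y\mid X,W\}=m(X)$ with $m$ bounded and continuous. Then $\E\{Y\mid W\}=(\AU m)(W)$. If $P_W$ has full support, the law of $(Y,W)$ determines the continuous function $\AU m$. For a binary response, that law depends on $m$ only through $\AU m$. Applying Theorem~\ref{thm:smooth}, or taking $m=\frac12+\Re f/(2\|f\|_\infty)$ with $f$ from Theorem~\ref{thm:rough}, we obtain the following.

\begin{corollary}
In the setting of Example~\ref{ex:H} or Example~\ref{ex:fbm}, let $P_W$ have full support. If $0<p_0<1/2$ and the noise is rough, there is a nonconstant Lipschitz $m:\sB\to[0,1]$ for which the binary response with regression function $m$ is independent of $W$. In every other case, the law of $(Y,W)$ identifies $m$ among bounded continuous functions.
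\end{corollary}

With Brownian errors, a predictor can therefore have an effect that leaves no trace in the data, even when $49\%$ of its values are recorded exactly.

\subsection{Construction of inverse weights}

Now let $W=X+U$, with $U$ independent of $(X,Y)$ and $\E Y^2<\infty$. Let $K\ge0$ be a bounded Borel kernel supported in $[0,1]$, and put $K_{h,x}(z)=K(\|z-x\|/h)$ and $D_h(x)=\E K_{h,x}(X)$. The estimator of \citet{GD} is
\[
\widehat m(x)=\sum_{i=1}^nY_iL(W_i)\Big/\sum_{i=1}^nL(W_i),
\]
where $\AU L$ equals or approximates $K_{h,x}$.

Under (S), and for continuous $K$, Theorem~\ref{thm:smooth} supplies bounded weights with arbitrarily small uniform residual. These do not involve $P_X$. Under (R) there may be no deconvolving sequence, but kernels with small support can still be inverted.

\begin{proposition}\label{prop:weights}
Assume (R) and $p_0>0$. If $q\,e^{-c_0/(4h^2)}\le1/2$, then the series
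\[
L_{h,x}=p_0^{-1}\sum_{j\ge0}(-q)^j\sQ_jK_{h,x}
\]
converges uniformly, $\AU L_{h,x}=K_{h,x}$, and $\|L_{h,x}\|_\infty\le3\|K\|_\infty/p_0$.
\end{proposition}

Suppose that $m$ is bounded and $\alpha$-H\"older at $x$, that $h_n\to0$, and that $\sqrt nD_{h_n}(x)\to\infty$. With these exact weights, Theorem~3.2 of \citet{GD} gives
\[
\widehat m(x)-m(x)=O_{\mathbb P}\big[h_n^\alpha+\{\sqrt nD_{h_n}(x)\}^{-1}\big].
\]
In both examples, then, their estimator can be computed from the data and $P_U$ for every $p_0>0$. For rough noise and $p_0<1/2$ the exact weight is not unique, since any multiple of the function $\Re f$ in Theorem~\ref{thm:rough} may be added to it.

\subsection{Eigenvalues of the infinite-dimensional Laplacian}

\begin{corollary}
Consider the generator of $(\sQ_s)$ on the bounded uniformly continuous functions. Under (R), every point of the open left half-plane is an eigenvalue. Under (S), all eigenvalues are real. In a Hilbert space, non-real eigenvalues therefore exist if and only if the noise is rough.
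\end{corollary}

The first assertion is Theorem~\ref{thm:rough}. For the second, let $\sQ_sf=e^{-\lambda s}f$ for all $s$, with $\Im\lambda\ne0$. At $s=\pi/|\Im\lambda|$ the multiplier is negative. Theorem~\ref{thm:smooth}, applied to the noise $\sqrt sG$ with $q=e^{s\Re\lambda}$, then gives $f=0$.

\section{Discussion}\label{sec:disc}

In Euclidean problems, a characteristic function bounded away from zero is the most favorable case for deconvolution. For functional predictors it does not even ensure injectivity on bounded Lipschitz functions. The threshold $p_0=1/2$ arises in \citet{GD} from the convergence of a series. For rough noise it is also the point below which Berkson identification and deconvolution kernels are lost.

Several questions remain. Conditions (S) and (R) need not cover all Gaussian measures on a general Banach space, and we do not settle the case of Brownian noise in $L^1[0,1]$. Under (R) with $0<p_0<1/2$, we do not know whether every bounded Lipschitz target has uniformly accurate inverse weights chosen separately for that target. Finally, we make no claim that the estimation rate in Section~\ref{sec:stat} is optimal.

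\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The proof of Theorem~\ref{thm:rough} rests on three lemmas about entire functions. Fix $\lambda$ with $b=\Re\lambda>0$. Write $\C_+=\{t:\Re t>0\}$ and $\theta(t)=|\arg t|$. Choose $\theta_0\in(0,\pi/2)$ such that
\[
\Re(\lambda t)\ge3b|t|/4\qquad\text{whenever }\theta(t)\le\theta_0 .
\]
Let $\mathcal L_k$ be the class of Laplace transforms of compactly supported complex measures on $[0,\infty)^k$, with $\mathcal L_0=\C$. A function of $k+1$ variables is \emph{admissible} if it has the form
\[
e^{-\lambda t_{k+1}}\Psi(t_1-t_{k+1},\ldots,t_k-t_{k+1}),\qquad\Psi\in\mathcal L_k .
\]
The first lemma exploits the divergent logarithmic integral familiar from Bernstein's weighted approximation problem \citep{Koosis}. The second uses Hermite's contour formula for interpolation.

\begin{lemma}\label{lem:peak}
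There is $y_0\ge2$ with the following property. For each $B\ge1$ there are $C<\infty$ and functions $\Pi_M\in\mathcal L_1$, indexed by the integers $M\ge C$, such that:
\begin{enumerate}[label=(\alph*)]
\item $|\Pi_M|\ge e^B$ on $\Gamma=\{\zeta:|\Re\zeta|\le B,\ |\Im\zeta|=y_0\}$;
\item $\log|\Pi_M(t-t')|\le CM\{\theta(t)^2+\theta(t')^2\}+b|t'|/4$ for $t,t'\in\C_+$;
\item $\log|\Pi_M(t-t')|\le C\{M\theta(t)^2+\sqrt{|t'|}+|t'|/M\}$ for $t\in\C_+$ and $t'\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma(v)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$, evaluated at $z=e^{-v}$. The Chebyshev polynomials satisfy $|T_M(e^{-v})|\le e^{M\gamma(v)}$. The function $\gamma$ is continuous and vanishes on $[0,\infty)+\ii\pi\mathbb Z$. Elsewhere its gradient has length $|1-e^{2v}|^{-1/2}$. Put $\gamma_1(v)=\gamma(v)-\Re v$.

For $v=x+\ii y\in\C_+$, integrating vertically and using $|1-e^{2v}|\ge2x$ gives
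\[
\gamma_1(v)\le|y|/\sqrt{2x}-x\le\tfrac18\tan^2\theta(v).
\]
Also $\gamma_1(v)\le\log(1+\sqrt2)<1$. Hence $\gamma_1(v)\le\theta(v)^2$ on $\C_+$. Next, $|1-e^{2v}|$ is at least a constant times $\min\{1,\operatorname{dist}(v,\ii\pi\mathbb Z)\}$. Integration along a segment therefore gives
\[
|\gamma_1(v-v')-\gamma_1(v)|\le c_1(\sqrt{|v'|}+|v'|)
\]
for all $v,v'$, with $c_1$ absolute.

Define $\chi_M(u)=e^{-Mv}T_M(e^{-v})$, where $v=u/(2M^2)$. Then $\chi_M\in\mathcal L_1$ and
\begin{equation}\label{eq:chi}
\log|\chi_M(u-u')|\le M\theta(u)^2+c_1(\sqrt{|u'|}+|u'|/M),\qquad u\in\C_+,\ u'\in\C .
\end{equation}
We have $\chi_M(u)\to\cos\sqrt u$ for $u\ge0$, and so locally uniformly on $\C$ by Vitali's theorem.

Set $a=\min\{1,b/(24c_1)\}$, $y_0=6/a$, $J=\lceil B\rceil$ and $S_j=4^jS$, and define
\[
\Pi_M(s)=\prod_{j=1}^J\chi_M\{a^2S_j(s+S_j)\}.
\]
Uniformly on $\Gamma$, $a\sqrt{S_j(\zeta+S_j)}=aS_j+a\zeta/2+o(1)$ as $S\to\infty$. Fix $S$ so that these numbers have imaginary parts of modulus at least $2$. Their cosines then have modulus at least $\sinh2>e$, which gives (a) for large $M$.

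Applying \eqref{eq:chi} with $u=a^2S_j(t+S_j)$ and $u'=a^2S_jt'$ gives (c). For (b), use this choice only for the factors with $S_j\le2|t'|$. Their terms involving $u'$ sum to at most $3c_1a|t'|+2c_1S_J|t'|/M$, which is at most $b|t'|/4$ for large $M$. If $S_j>2|t'|$, then $\theta(S_j-t')\le\theta(t')$, so $\theta(t+S_j-t')\le\max\{\theta(t),\theta(t')\}$. For these factors use \eqref{eq:chi} with $u'=0$.
\end{proof}

\begin{lemma}\label{lem:transfer}
There is $A=A(\lambda)\ge1$ with the following property. Let $M,N\ge A$ be integers, and let $g$ be entire with
\begin{equation}\label{eq:g}
|g(s)|\le\exp\big[\{(\Im s)^2-(|\Re s|-N)_+^2\}/N\big].
\end{equation}
Then there is a linear map $\mathcal T$, from entire functions of one variable to entire functions of two variables, satisfying the following. We write $\theta=\theta(t)$ and $\theta'=\theta(t')$.
\begin{enumerate}[label=(\roman*)]
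\item Applied in the last variable, $\mathcal T$ preserves admissibility.
\item For $t\in\C_+$ and $t'\in\C$,
\[
|\mathcal TF(t,t')|\le\sup_{|\zeta|\le AN}|F(t'+\zeta)|\,\exp\{A(N+MN\theta^2+\sqrt{N|t'|}+|t'|/M)\}.
\]
\item Suppose that $|F(z)|\le\exp\{N-\Re(\lambda z)+b|z|/2\}$ on $\C$. Let $t,t'\in\C_+$ with $\theta'\le\theta_0$, and put $\mathcal E=\exp\{-N+AMN(\theta^2+\theta'^2)\}$. Then
\[
|\mathcal TF(t,t')-F(t)g(t-t')|\le\mathcal E\qquad\text{if }|\Im(t-t')|\le N .
\]
Moreover, $|\mathcal TF(t,t')|\le\mathcal E$ if $|\Im(t-t')|>N$, or $\theta>\theta_0$, or $|t|+|t'|>AN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $B\ge3$ such that, on the strip $|\Im\zeta|\le y_0$,
\[
1+2|\lambda||\zeta|+y_0^2-(|\Re\zeta|-1)_+^2\le B-2-|\Re\zeta| .
\]
Take $\Gamma$ and $\Pi_M$ from Lemma~\ref{lem:peak}, and orient $\Gamma$ as part of the boundary of the rectangle $[-B,B]\times[-y_0,y_0]$. We rescale both variables by $N$. With $s=t-t'$ and $\Phi(\zeta)=F(Nt'+N\zeta)g(N\zeta)$, define
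\begin{equation}\label{eq:T}
\mathcal TF(Nt,Nt')=\frac1{2\pi\ii}\int_\Gamma\Phi(\zeta)\,\frac{1-\{\Pi_M(s)/\Pi_M(\zeta)\}^N}{\zeta-s}\,d\zeta .
\end{equation}
As a function of $s$, the fraction belongs to $\mathcal L_1$, because $\Pi_M^N\in\mathcal L_1$ and
\[
\frac{e^{-v\zeta}-e^{-vs}}{\zeta-s}=-\int_0^ve^{-(v-u)\zeta-us}\,du .
\]
Translating the last variable of an admissible function leaves it admissible. This proves (i).

Put $R=B+y_0+1$. For $|s|\ge R$ the fraction has modulus at most $1+|\Pi_M(s)|^N$. By Lemma~\ref{lem:peak}(c), the $\Pi_M$ are locally bounded uniformly in $M$. The maximum principle then bounds the fraction by $e^{CN}$ for $|s|\le R$, with $C=C(\lambda)$. These two bounds, \eqref{eq:g} and Lemma~\ref{lem:peak}(c) give (ii).

Under the hypotheses of (iii), the choice of $B$ gives
\begin{equation}\label{eq:Phi}
|\Phi(\zeta)|\le\exp\{N(B-2-|\Re\zeta|-b|t'|/4)\},\qquad|\Im\zeta|\le y_0 .
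\end{equation}
For $s\notin\Gamma$, write \eqref{eq:T} as $I_1-I_2$, where $I_1=(2\pi\ii)^{-1}\int_\Gamma\Phi(\zeta)(\zeta-s)^{-1}d\zeta$. If $\operatorname{dist}(s,\Gamma)\ge1$, then \eqref{eq:Phi} and Lemma~\ref{lem:peak}(a),(b) give
\[
|I_2|\le B\exp\{-2N+CMN(\theta^2+\theta'^2)\}.
\]
If $|\Im s|\le1$, Cauchy's formula on the whole strip gives $|I_1-\Phi(s)|\le e^{-2N}$. This proves the first assertion of (iii) for large $A$.

If $|s|\ge R$, Cauchy's theorem moves $I_1$ to the vertical sides of the rectangle. Hence $|I_1|\le y_0e^{-2N}$ and $|\mathcal TF|\le\mathcal E$. If $|s|\le R$, then \eqref{eq:Phi} gives $|\mathcal TF|\le\exp\{N(C'-b|t'|/4)\}$. This is at most $e^{-N}$ unless $|t|+|t'|\le R'$, where $C'$ and $R'$ depend only on $\lambda$. In that remaining case, either of $|\Im s|>1$ and $\theta>\theta_0$ forces $\max(\theta,\theta')\ge\min(\theta_0,1/R')$. For large $A\ge R'$ we then have $\mathcal E\ge e^{C'N}$. This proves the second assertion.
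\end{proof}

\begin{lemma}\label{lem:main}
There are integers $\Lambda\ge16$ and $d_1\ge40$, and constants $c,C>0$, all depending only on $\lambda$, with the following property. Put
\[
d_k=d_1\Lambda^{k-1},\qquad Z_k=\sum_{i\le k}d_i\theta(t_i)^2,\qquad|\nabla F|_t^2=\sum_id_i\,\Re t_i\,|\partial_iF(t)|^2 .
\]
For every $r\ge1$ there is an admissible $\mathcal F_r(t_1,\ldots,t_{r+1})$ such that $|\mathcal F_r(1,\ldots,1)|\ge c$ and
\begin{equation}\label{eq:mainbound}
|\mathcal F_r(t)|+|\nabla\mathcal F_r|_t\le C\sum_{k=1}^r2^{-k}e^{Z_k/20}
\end{equation}
whenever $\Re t_1,\ldots,\Re t_r\ge1$ and $t_{r+1}\in[1,d_{r+1}]$.
\end{lemma}

\begin{proof}
Fix an integer $A'\ge8+2A|\lambda|+2A+bA+4A^2/b$, and put $\Lambda=2A'$. We then take $\beta\in(0,1/2)$ small and, last, $d_1$ large. Write $\theta_i=\theta(t_i)$ and $s_i=t_i-t_{i+1}$, and set $N_0=d_0=Z_0=0$.

\medskip\noindent\emph{Step 1: a family of admissible functions.}
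Let $\mathcal W_r=\{w\in\R^r:\sum_i|w_i|/d_i\le\beta\}$. For $w\in\mathcal W_r$ and $k\le r$, put
\[
N_k=A'N_{k-1}+\lceil|w_k|+d_k^{9/10}\rceil,\qquad M_k=\lfloor d_k/(100AN_k)\rfloor .
\]
Then $\sum_kN_k/d_k\le2\beta+4\sum_kd_k^{-1/10}\le3\beta$. For small $\beta$ and large $d_1$, it follows that
\begin{equation}\label{eq:param}
M_k,N_k\ge A,\qquad A^2N_k\le AM_kN_k\le d_k/100,\qquad A\sum_kM_k^{-1}\le b/4 .
\end{equation}
Let $\varphi_V(s)=(\pi V)^{-1/2}e^{-s^2/V}$ and $V_k=d_k^{7/5}$, and define
\[
g_k(s)=\int_{|u|\le d_k^{9/10}}\varphi_{V_k-N_k}(u)\,\varphi_{N_k}(s-w_k-u)\,du .
\]
This function satisfies \eqref{eq:g} with $N=N_k$. Without the truncation it would equal $\varphi_{V_k}(s-w_k)$, so
\begin{equation}\label{eq:trunc}
|g_k(s)-\varphi_{V_k}(s-w_k)|\le\exp\{-d_k^{2/5}+(\Im s)^2/N_k\}.
\end{equation}
Put $F_1=e^{-\lambda t_1}$. Obtain $F_{k+1}$ from $F_k$ by applying, in the last variable, the map $\mathcal T$ with data $M_k,N_k,g_k$. Then $F_{k+1}$ is admissible, and it depends on $w$ only through $w_1,\ldots,w_k$.

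\medskip\noindent\emph{Step 2: growth bounds.}
Let $t_1,\ldots,t_k\in\C_+$ and $t_{k+1}\in\C$, and put $u=|t_{k+1}|+2AN_k$. We have $\sum_{i\le k}N_i\le2N_k$ and $\sum_{i\le k}\sqrt{N_i}\le2\sqrt{N_k}$. Iterating Lemma~\ref{lem:transfer}(ii) and using \eqref{eq:param},
\begin{align*}
\log|F_{k+1}|&\le-\Re(\lambda t_{k+1})+2A(|\lambda|+1)N_k+Z_k/100+2A\sqrt{N_ku}+bu/4\\
&\le Z_k/100+A'N_k-\Re(\lambda t_{k+1})+b|t_{k+1}|/2 .
\end{align*}
Since $N_k\ge A'N_{k-1}$, Lemma~\ref{lem:transfer}(iii) applies at stage $k$ to $e^{-Z_{k-1}/100}F_k$. The resulting error for $F_{k+1}$ is at most
\[
\mathcal E_k=\exp\{-N_k+(Z_k+d_k\theta_{k+1}^2)/100\}.
\]

From now on all variables lie in $\C_+$. We claim that
\begin{equation}\label{eq:crude}
|F_{k+1}|\le(k+1)\exp\{(2Z_k+d_k\theta_{k+1}^2)/100\}\qquad\text{if }\theta_{k+1}\le\theta_0 .
\end{equation}
This holds for $k=0$. For $k\ge1$, either $|F_{k+1}|\le\mathcal E_k$, or else $|\Im s_k|\le N_k$, $\theta_k\le\theta_0$ and $|t_k|+|t_{k+1}|\le AN_k$. In the second case $|F_{k+1}|\le\mathcal E_k+|F_k||g_k(s_k)|$. Also, by \eqref{eq:g} and \eqref{eq:param}, $|g_k(s_k)|\le\exp\{d_k(\theta_k^2+\theta_{k+1}^2)/100\}$. So \eqref{eq:crude} follows by induction.

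\medskip\noindent\emph{Step 3: the error at one stage.}
Put $\eta_k=\exp(-d_k^{1/6})$ and
\[
\Omega_k(\varrho)=\{t\in\C_+:|t|\le\varrho d_k,\ \theta(t)\le\varrho d_k^{-2/5}\}.
\]
We claim that, if $t_{k+1}\in\Omega_{k+1}(2)$, then
\begin{align}
|F_{k+1}|&\le\eta_ke^{Z_k/20}&&\text{for }t_k\notin\Omega_k(1/2),\label{eq:bad}\\
|F_{k+1}-F_k\,\varphi_{V_k}(s_k-w_k)|&\le\eta_ke^{Z_k/20}&&\text{for }t_k\in\Omega_k(2).\label{eq:good}
\end{align}
Indeed, $\theta_{k+1}\le\theta_0$ and $d_k\theta_{k+1}^2\le d_k^{1/5}/2$, so $\mathcal E_k\le\frac12\eta_ke^{Z_k/20}$. If $|t_k|>d_k/2$, then $|t_k|>AN_k$ and $|F_{k+1}|\le\mathcal E_k$. If $\theta_k>d_k^{-2/5}/2$, then $Z_k\ge d_k^{1/5}/4$, and \eqref{eq:crude} gives
\[
|F_{k+1}|\le(k+1)\exp(Z_k/20-d_k^{1/5}/400).
\]
This proves \eqref{eq:bad}.

If $t_k\in\Omega_k(2)$, then $|\Im s_k|\le8\Lambda d_k^{3/5}\le N_k$, so $|F_{k+1}-F_kg_k(s_k)|\le\mathcal E_k$. The right side of \eqref{eq:trunc} is at most $\exp(-d_k^{2/5}+64\Lambda^2d_k^{3/10})$, and $|F_k|\le ke^{Z_k/20}$ by \eqref{eq:crude}. This proves \eqref{eq:good}.

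\medskip\noindent\emph{Step 4: averaging over $w$.}
Let $\Xi(w)=(\beta-\sum_{i\le r}|w_i|/d_i)_+$, and define
\[
\mathcal F_r=\int_{\mathcal W_r}\Xi(w)F_{r+1}\,dw .
\]
For fixed $r$, the integers $M_k,N_k$ take finitely many values. The measures representing $F_{r+1}$ therefore have uniformly bounded supports and variations, and $\mathcal F_r$ is admissible.

Fix $t$ as in the statement. Let $j_0$ be the largest $j\le r$ with $t_j\notin\Omega_j(1)$, and let $j_0=0$ if there is none. Put $E_{j_0}=F_{j_0+1}$, and $E_j=F_{j+1}-F_j\varphi_{V_j}(s_j-w_j)$ for $j>j_0$. With $j_0$ held fixed, telescoping gives an identity between entire functions:
\begin{equation}\label{eq:tele}
\begin{gathered}
\mathcal F_r=\sum_{j=j_0}^r\int_{\mathcal W_j}E_j\Phi_j\,dw_1\cdots dw_j,\\
\Phi_j=\int\Xi(w)\prod_{j<i\le r}\varphi_{V_i}(s_i-w_i)\,dw_{j+1}\cdots dw_r .
\end{gathered}
\end{equation}

We first bound $E_j$ for $j\ge1$. Consider the polydisc about $(t_1,\ldots,t_{j+1})$ with radii $\Re t_i/d_j$. On it each argument changes by at most $2/d_j$, so $Z_j$ changes by at most $4\pi$. Moreover, \eqref{eq:bad} for $j=j_0$, or \eqref{eq:good} for $j>j_0$, applies throughout the polydisc. Cauchy's estimates and $\Re t_i\ge1$ give
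\[
|E_j|+|\nabla E_j|_t\le Cd_j^2\eta_je^{Z_j/20}.
\]
If $j_0=0$, then $t_1\in\Omega_1(1)$ and $|E_0|+|\nabla E_0|_t\le C$.

We next bound $\Phi_j$. Both $\Xi$ and $d_i|\partial_i\Xi|$ are at most $\exp(1-\sum_k|w_k|/d_k)$. For $j_0<i\le r$ we have $(\Im s_i)^2/V_i\le Cd_i^{-1/5}$ and $\sqrt{V_i}/d_i=d_i^{-3/10}$, so
\[
\int_\R e^{-|v|/d_i}|\varphi_{V_i}(s_i-v)|\,dv\le(1+Cd_i^{-1/5})\,e^{-|\Re s_i|/d_i}.
\]
Put $\Sigma=\sum_{j<i\le r}|\Re s_i|/d_i$. Moving derivatives onto $\Xi$ by integration by parts, we obtain $|\Phi_j|\le Ce^{-\Sigma}$ and $d_i|\partial_i\Phi_j|\le Ce^{-\Sigma}$ for $j<i\le r+1$. The function $\Phi_j$ does not depend on $t_1,\ldots,t_j$. Since $\Re t_{j+1}\le d_{j+1}$ and the $d_i$ grow geometrically, $\sum_{i>j}\Re t_i/d_i\le2+\Sigma$. Therefore
\[
|\nabla\Phi_j|_t^2\le C(2+\Sigma)e^{-2\Sigma}\le C .
\]

The volume of $\mathcal W_j$ is at most $d_j^{\,j}$, and $j\le\log d_j$. For large $d_1$, then, $d_j^{\,j+2}\eta_j\le2^{-j}e^{-b}\beta/4$ for all $j\ge1$. Inserting these bounds in \eqref{eq:tele} proves \eqref{eq:mainbound}.

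Finally, at $t=(1,\ldots,1)$ we have $j_0=0$, $Z_j=0$ and $0\le\Phi_j\le1$. Also $\Phi_0\ge\beta-\sum_id_i^{-3/10}\ge\beta/2$. By \eqref{eq:good} and \eqref{eq:tele}, $|\mathcal F_r(1,\ldots,1)|\ge e^{-b}\beta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
We convert the functions of Lemma~\ref{lem:main} into functions on $\sB$.

\medskip\noindent\emph{Step 1: an integral formula for radial eigenfunctions.}
For $d\ge40$ and $a=d/2$, define a complex measure on $\R$ by
\[
\kappa_d(dy)=\frac{\Gamma(a)a^{1-a}}{2\pi}\,e^{a(1+\ii y)}(1+\ii y)^{-a}\,dy,
\]
where $\Gamma$ now denotes the gamma function. Laplace's formula for $1/\Gamma$ gives $\int(1+\ii y)^{-j}\kappa_d(dy)=a^j\Gamma(a)/\Gamma(a+j)$ for integers $j\ge0$. Comparing power series, we get, for $z\in\R^d$ and $v\ge0$,
\begin{equation}\label{eq:bessel}
\int\exp\Big\{-\frac{v|z|^2}{d(1+\ii y)}\Big\}\kappa_d(dy)=\E\exp(\ii\sqrt{2v}\,\xi\cdot z),
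\end{equation}
with $\xi$ uniform on the unit sphere. Convolution with $N(0,sI_d)$ multiplies this function by $e^{-vs}$.

With $\vartheta=\arctan y$, Stirling's bound shows that $|\kappa_d|$ is dominated by $e^{1/(6d)}\sqrt{a/2\pi}\,(\cos\vartheta)^{a-2}d\vartheta$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$, we have for $0\le u\le d/10$
\begin{equation}\label{eq:kappa}
\int e^{u\vartheta^2}|\kappa_d|(dy)\le e^{1/(6d)}\Big(1-\frac{4+4u}{d}\Big)^{-1/2}\le\exp\Big(\frac{5+4u}{d}\Big).
\end{equation}

\medskip\noindent\emph{Step 2: allocation of coordinates.}
Split the positive integers into consecutive blocks $I_j$ of sizes $d_j$, and put
\[
\tau_j(x)=d_j^{-1}\sum_{i\in I_j}\ell_i(x)^2,\qquad\mu_j=d_j\min_{i\in I_j}\sigma_i^2 .
\]
By (R), $\sum_j\mu_j\tau_j(x)\le\|x\|^2$, and so $\sum_j\mu_j\le\E\|G\|^2<\infty$. Since $\sum_{i\in I_{j+1}}\sigma_i^2\le\Lambda\mu_j$, condition (R) also gives
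\begin{equation}\label{eq:dom}
\sum_{j\ge k}\mu_j\ge\frac{c_0}{2\Lambda d_k}\ge c_2\sum_{j\ge k}\frac1{d_j},\qquad c_2=\frac{c_0}{4\Lambda}.
\end{equation}
Consider the intervals
\[
J_k=\Big(c_2\sum_{i>k}d_i^{-1},\ c_2\sum_{i\ge k}d_i^{-1}\Big],\qquad J_j'=\Big(\sum_{i>j}\mu_i,\ \sum_{i\ge j}\mu_i\Big],
\]
and let $\pi_{kj}=|J_k\cap J_j'|/|J_k|$. For each $k$, only finitely many $\pi_{kj}$ are nonzero. By \eqref{eq:dom},
\begin{equation}\label{eq:pi}
\sum_j\pi_{kj}=1,\qquad\pi_{kj}=0\ \text{ for }j<k,\qquad\sum_k\pi_{kj}/d_k\le\mu_j/c_2 .
\end{equation}

\medskip\noindent\emph{Step 3: approximate eigenfunctions.}
For $x\in\sB$ and $0\le s\le d_{r+1}-1$, define
\[
t_k=1+\sum_j\frac{\pi_{kj}\tau_j(x)}{1+\ii y_j},\qquad f_r(x,s)=\int\mathcal F_r(t_1,\ldots,t_r,1+s)\prod_j\kappa_{d_j}(dy_j).
\]
The product runs over the finitely many $j$ that occur. By admissibility, $f_r$ is a mixture, over $v\in[0,\infty)^r$, of the functions
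\[
e^{-\lambda(1+s)}e^{s\sum_kv_k}\prod_j\int\exp\Big\{-\frac{\tau_j(x)\sum_kv_k\pi_{kj}}{1+\ii y}\Big\}\kappa_{d_j}(dy).
\]
The blocks are independent under $\nu$. By \eqref{eq:bessel} and \eqref{eq:pi}, $\sQ_s$ multiplies the product over $j$ by $e^{-s\sum_kv_k}$. Hence
\begin{equation}\label{eq:exact}
\sQ_sf_r(\cdot,s)=e^{-\lambda s}f_r(\cdot,0).
\end{equation}

We have $\Re t_k\ge1$ and $\theta(t_k)^2\le\sum_{j\ge k}\vartheta_j^2$, where $\vartheta_j=\arctan y_j$. Thus $Z_k\le\overline Z_k:=2\sum_jd_{\min(j,k)}\vartheta_j^2$, a bound that does not depend on $x$. By \eqref{eq:kappa},
\[
\int e^{\overline Z_k/20}\prod_j|\kappa_{d_j}|(dy_j)\le Ce^{2k/5}.
\]
Since $e^{2/5}<2$, the right side of \eqref{eq:mainbound} has a majorant, independent of $x$, whose integral is bounded uniformly in $r$.

By Cauchy--Schwarz, the derivative of $t_k$ in a direction $z\in\sB$ has modulus at most $2\{\Re t_k\sum_j\pi_{kj}\tau_j(z)\}^{1/2}$. The derivative of the integrand therefore has modulus at most
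\[
2|\nabla\mathcal F_r|_t\Big\{\sum_{k,j}\pi_{kj}\tau_j(z)/d_k\Big\}^{1/2}\le2c_2^{-1/2}|\nabla\mathcal F_r|_t\,\|z\| .
\]
It follows that the functions $f_r(\cdot,0)$ are uniformly bounded and uniformly Lipschitz. The last coordinate of the gradient bound gives
\[
\|f_r(\cdot,s)-f_r(\cdot,0)\|_\infty\le Cs\,d_{r+1}^{-1/2}.
\]
Also $|f_r(0,0)|=|\mathcal F_r(1,\ldots,1)|\ge c$.

By separability, a subsequence of $f_r(\cdot,0)$ converges pointwise to a bounded Lipschitz function $f$ with $f(0)\ne0$. Dominated convergence in \eqref{eq:exact} gives $\sQ_sf=e^{-\lambda s}f$ for every $s$, and we divide by $f(0)$. For $\lambda=\log q+\ii\pi$ we have $\sQ_1f=-f/q$, so $\AU f=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Products and powers of measures denote convolutions, and $\|\cdot\|_1$ is the total variation norm. Except when $p_0=1/2$, we find $\rho_k$ such that
\begin{equation}\label{eq:goal}
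\|\rho_kP_U-\omega_k\|_1\to0\quad\text{for probability measures }\omega_k\to\delta_0\text{ weakly}.
\end{equation}
This implies \eqref{eq:deconv}. It also implies injectivity: if $f$ is bounded and continuous and $\AU f=0$, then
\[
0=\int f(x+u)\,(\rho_kP_U)(du)\longrightarrow f(x).
\]

\medskip\noindent\emph{Case 1: (S) holds and $0<p_0<1/2$.}
Write $\nu=\nu'\nu''$, where $\nu'$ is a linear image of $N(0,I_d)$ and $\int\|u\|^2\nu''(du)\le e_d^2+d^{-2}$. Let $\mu$ be the Schwartz function on $\R^d$ with Fourier transform $z/(1+z)$, where $z=q\exp(-\xi\cdot\xi/2)$. We claim that
\begin{equation}\label{eq:mu}
\|\mu^d\|_1\le C_q^d,
\end{equation}
with $C_q$ independent of $d$.

Choose $R\ge1$ with $qe^{(1-R^2)/2}\le1/2$, and replace $\xi$ by $\xi+\ii\xi'$ with $|\xi'|\le1/R$. If $|\xi|\le R$ then $\Re z\ge0$, and otherwise $|z|\le1/2$. In both cases $|z/(1+z)|\le4qe^{-|\xi|^2/2}$. Plancherel's theorem gives
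\[
\int e^{2\xi'\cdot x}|\mu^d(x)|^2dx\le C^dd^{-d/2}.
\]
Summing over a $1/2$-net of the unit sphere with at most $5^d$ points, we get $\int e^{|x|/R}|\mu^d(x)|^2dx\le(5C)^dd^{-d/2}$. On the other hand, $\int e^{-|x|/R}dx\le(CR\sqrt d)^d$. Cauchy--Schwarz proves \eqref{eq:mu}.

Push $\mu$ forward to $\sB$ by the linear map that defines $\nu'$. Then $(\delta_0-\mu)(\delta_0+q\nu')=\delta_0$ and $(\delta_0-\mu)q\nu'=\mu$. With $\Delta=\mu(\delta_0-\nu'')$, it follows that
\[
(\delta_0-\mu)P_U=p_0(\delta_0-\Delta).
\]
Let $\omega_\zeta=\exp\{\zeta(\nu''-\delta_0)\}$, so that $\|\omega_\zeta\|_1\le e^{|\zeta|-\Re\zeta}$. For $T\ge4d$, this norm is at most $e^d$ on the circle $|\zeta-T|=\sqrt{dT}$. Cauchy's estimate for the $d$th derivative gives
\[
\|(\delta_0-\nu'')^d\omega_T\|_1\le(e^2d/T)^{d/2}.
\]
Take $T=e^4C_q^2d$, assuming $C_q\ge1$, and set
\[
\rho=p_0^{-1}\omega_T(\delta_0-\mu)\sum_{j<d}\Delta^j .
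\]
Then $\rho P_U=\omega_T-\Delta^d\omega_T$ and $\|\Delta^d\omega_T\|_1\le e^{-d}$. The measure $\omega_T$ is the law of $\sqrt{\mathcal N}G''$, where $G''\sim\nu''$ and $\mathcal N$ is an independent Poisson variable with mean $T$. Its second moment is at most $T(e_d^2+d^{-2})$, which tends to zero along a subsequence by (S). This proves \eqref{eq:goal}.

\medskip\noindent\emph{Case 2: $p_0=0$.}
Use the same decomposition. On $\R^d$, take a Schwartz probability density with compactly supported Fourier transform. It is the convolution of $N(0,I_d)$ with a Schwartz function, and by scaling it can be concentrated arbitrarily near zero. Its image in $\sB$ has the form $\omega'=\rho\nu'$, so $\rho P_U=\omega'\nu''$. Since $e_d\to0$, \eqref{eq:goal} follows.

\medskip\noindent\emph{Case 3: $p_0>1/2$.}
Take the exact inverse $\rho=p_0^{-1}\sum_{j\ge0}(-q\nu)^j$ of \citet{GD}.

\medskip\noindent\emph{Case 4: $p_0=1/2$.}
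For $\rho_k=2\sum_{j<2k}\{1-j/(2k)\}(-\nu)^j$ we have
\[
\rho_kP_U=\delta_0+\frac1{2k}\sum_{j=1}^k(\nu^{2j-1}-\nu^{2j}).
\]
If $f$ is bounded and uniformly continuous, then $\|\sQ_{j+1}f-\sQ_jf\|_\infty\to0$, because $\sqrt{j+1}-\sqrt j\to0$. This gives \eqref{eq:deconv}.

Now let $f$ be bounded and continuous with $\AU f=0$. Then $\sQ_1f=-f$, and so $f=\sQ_{2j}f$. For $z$ in the Cameron--Martin space, the total variation distance between the laws of $\sqrt{2j}\,G+z$ and $\sqrt{2j}\,G$ tends to zero. Hence $f$ is invariant under translation by $z$. By continuity it is invariant under the closure of that space, which supports $\nu$. Thus $\sQ_1f=f$, and $f=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
For $u>0$, let $d$ be the first index with $u\sigma_d^2<1$. By (R),
\[
\sum_j\log(1+2u\sigma_j^2)\ge\sum_j\min(1,u\sigma_j^2)\ge d-1+c_0u/d\ge2\sqrt{c_0u}-1 .
\]
Markov's inequality gives $\mathbb P(\|G\|\le\varepsilon)\le2\exp(u\varepsilon^2-\sqrt{c_0u})$. The best choice of $u$ yields the bound $2e^{-c_0/(4\varepsilon^2)}$. By Anderson's inequality, for $j\ge1$,
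\[
q^j\|\sQ_jK_{h,x}\|_\infty\le q^j\|K\|_\infty\,\mathbb P(\sqrt j\|G\|\le h)\le2^{1-j}\|K\|_\infty .
\]
The series therefore converges uniformly, with the stated bound. Applying $\AU=p_0(I+q\sQ_1)$ makes it telescope to $K_{h,x}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Fan and Truong(1993)]{FT}
J.~Fan and Y.~K. Truong. Nonparametric regression with errors in variables. \emph{Ann. Statist.}, 21:1900--1925, 1993.

\bibitem[Delaigle et~al.(2006)]{DHQ}
A.~Delaigle, P.~Hall and P.~Qiu. Nonparametric methods for solving the Berkson errors-in-variables problem. \emph{J. R. Stat. Soc. Ser. B}, 68:201--220, 2006.

\bibitem[Wiener(1932)]{Wiener}
N.~Wiener. Tauberian theorems. \emph{Ann. of Math.}, 33:1--100, 1932.

\bibitem[Mattner(1993)]{Mattner}
L.~Mattner. Some incomplete but boundedly complete location families. \emph{Ann. Statist.}, 21:2158--2162, 1993.

\bibitem[Guha~Niyogi and Dey(2026)]{GD}
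P.~Guha Niyogi and P.~Dey. Nonparametric regression with measurement error in Banach spaces. arXiv:2609.14844, 2026.

\bibitem[Hesse(1995)]{Hesse}
C.~H. Hesse. Deconvolving a density from partially contaminated observations. \emph{J. Multivariate Anal.}, 55:246--260, 1995.

\bibitem[Metafune et~al.(2000)]{MRS}
G.~Metafune, A.~Rhandi and R.~Schnaubelt. Spectrum of the infinite-dimensional Laplacian. \emph{Arch. Math.}, 75:280--282, 2000.

\bibitem[van Neerven and Priola(2005)]{NP}
J.~M.~A.~M. van Neerven and E.~Priola. Norm discontinuity and spectral properties of Ornstein--Uhlenbeck semigroups. \emph{J. Evol. Equ.}, 5:557--576, 2005.

\bibitem[Wiener and Pitt(1938)]{WP}
N.~Wiener and H.~R. Pitt. On absolutely convergent Fourier--Stieltjes transforms. \emph{Duke Math. J.}, 4:420--436, 1938.

\bibitem[Bogachev(1998)]{Bogachev}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

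\bibitem[Bronski(2003)]{Bronski}
J.~C. Bronski. Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. \emph{J. Theoret. Probab.}, 16:87--100, 2003.

\bibitem[K\"uhn and Linde(2002)]{KL}
T.~K\"uhn and W.~Linde. Optimal series representation of fractional Brownian sheets. \emph{Bernoulli}, 8:669--696, 2002.

\bibitem[Koosis(1988)]{Koosis}
P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\end{thebibliography}

\end{document}
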